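\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\thull}{th}

\title{A sharp connectedness property of union-free generic sets of partial orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Union-free generic (ufg) sets of partial orders are known to be connected: every ufg set of size $m\ge3$ has a ufg subset of size $m-1$. This note determines how many such subsets there must be. We prove that there are at least $\max\{3,\lceil\sqrt m\,\rceil\}$, and for every $m\ge 3$ we construct a ufg set that has exactly this many. As a consequence, a ufg set can be built up through ufg sets, one order at a time, from any two of its members. The corresponding statement for three members is false.
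\end{abstract}

\section{Introduction}

The ufg depth of \citet{isipta} measures how central a partial order is within a sample of partial orders. It is modeled on the simplicial depth. The convex hull is replaced by a closure operator that comes from the formal context of \citet{bsj}, and the simplices are replaced by the \emph{union-free generic} (ufg) sets of this operator. Unlike vertex sets of simplices, ufg sets can lose their defining property when a member is deleted, and this complicates their enumeration.

The \emph{connectedness} property says that every ufg set with at least three members has some member whose deletion leaves a ufg set. It is the main theorem of \citet{note}. A corrigendum to that note withdraws the original argument, and a corrected proof is given by \citet{ijar}. Ufg sets were later studied for general formal contexts by \citet{nonstandard}. To our knowledge, the existence of one removable member is the strongest guarantee available so far.

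We replace this guarantee by the best possible one. A ufg set of size $m\ge3$ has at least $\max\{3,\lceil\sqrt m\,\rceil\}$ removable members, and this number is attained for every $m$. Two ingredients are taken from the earlier work. One is the description of ufg sets by distinguishing attributes \citep{isipta,note}. The other is the idea of shrinking the order that certifies the ufg property until a member can be dropped, which is indicated in the corrigendum and underlies the corrected proof. What is new is a second kind of removable member, a counting argument that bounds the size of the set in terms of both kinds, and the extremal construction. The proofs are self-contained.

Section~\ref{sec:prelim} collects the facts on partial orders that we need, and Section~\ref{sec:ufg} recalls ufg sets. Section~\ref{sec:main} contains the main theorem, its consequences and the proofs.

\section{Preliminaries: Partially ordered sets}\label{sec:prelim}

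Throughout, $\Xcal$ is a finite set of $N$ items.

\begin{definition}[Orders and covering pairs]
An \textbf{order} is a reflexive, transitive and antisymmetric relation $p\subseteq\Xcal\times\Xcal$. The set of all orders is $\Pcal$. A pair $(x,y)$ is \textbf{strict} if $x\ne y$, and $\Delta$ denotes the order without strict pairs. A strict pair $(x,y)\in p$ is a \textbf{covering pair} of $p$ if no $z\notin\{x,y\}$ satisfies $(x,z),(z,y)\in p$.
\end{definition}

\begin{definition}[Transitive hull]
A \textbf{walk} in a reflexive relation $R$ is a sequence of items $x_0,\dots,x_n$ whose \textbf{steps} $(x_{i-1},x_i)$ lie in $R$. The \textbf{transitive hull} $\thull(R)$ consists of the pairs $(x,y)$ for which there is a walk from $x$ to $y$.
\end{definition}

We use three standard facts.
\begin{enumerate}
\item[(F1)] Every strict pair of an order is joined by a walk of covering pairs. Hence, if $p\not\subseteq p'$ for orders $p,p'$, then some covering pair of $p$ is not in $p'$.
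\item[(F2)] Deleting any set of covering pairs from an order leaves an order, because the composite of two strict pairs is never a covering pair.
\item[(F3)] If $\thull(R)$ is an order, then all its covering pairs lie in $R$.
\end{enumerate}

\section{Union-free generic sets and their witnesses}\label{sec:ufg}

For a nonempty $S\subseteq\Pcal$, the closure operator of \citet{bsj} is
\[
\gamma(S)=\Big\{q\in\Pcal \;\Big|\; \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\},
\]
and $\gamma(\emptyset)=\emptyset$. Following \citet{isipta}, we call $S$ a \textbf{ufg set} if
\begin{enumerate}
\item[(C1)] $S\subsetneq\gamma(S)$, and
\item[(C2)] $\gamma(S)$ is not a union of closures of proper subsets of $S$.
\end{enumerate}
Since $\gamma(\{p\})=\{p\}$, a ufg set has at least two members.

\begin{definition}[Private pairs, private gaps and witnesses]
Let $S\subseteq\Pcal$ with $|S|\ge2$, and let $p\in S$. A \textbf{private pair} of $p$ in $S$ is a pair that lies in $p$ and in no other member of $S$. A \textbf{private gap} of $p$ in $S$ is a pair that lies in every member of $S$ except $p$. An order $q\in\gamma(S)$ is a \textbf{witness} of $S$ if every $p\in S$ has a private pair inside $q$ or a private gap outside $q$.
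\end{definition}

In the language of formal concept analysis, private pairs and private gaps are the distinguishing attributes of \citet{note}. Both are strict pairs. Two different members never share a private pair, and they never share a private gap. Moreover, a private pair or gap of $p$ in $S$ remains one in every $T\subseteq S$ with $p\in T$ and $|T|\ge2$.

The following criterion restates Lemmas~1 and~2 of \citet{note}.

\begin{lemma}\label{lem:witness}
A set $S\subseteq\Pcal$ with $|S|\ge2$ is a ufg set if and only if it has a witness.
\end{lemma}

\begin{proof}
Because $\gamma$ is isotone, (C2) holds if and only if some $q\in\gamma(S)$ lies in none of the sets $\gamma(S\setminus\{p\})$, $p\in S$. These sets cover $S$, so such a $q$ also yields (C1). An order $q\in\gamma(S)$ is outside $\gamma(S\setminus\{p\})$ exactly when it is not contained in the union of $S\setminus\{p\}$ or does not contain the intersection of $S\setminus\{p\}$. The first alternative says that $q$ contains a private pair of $p$. The second says that $q$ omits a private gap of $p$.
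\end{proof}

The proof also shows that the ufg sets are the Carath\'eodory independent sets of size at least two, in the sense of abstract convexity \citep{vandevel}.

\section{The sharp connectedness property}\label{sec:main}

We begin with the theorem and two corollaries. The lemmas for the lower bound and the extremal examples come next, and the proofs are assembled at the end.

\subsection{Statement of the main theorem}

A member $p$ of a ufg set $S$ is \textbf{removable} if $S\setminus\{p\}$ is a ufg set. Let $r(S)$ be the number of removable members, and put
\[
\rho(m)=\max\{3,\lceil\sqrt m\,\rceil\}.
\]
The connectedness property is the statement that $r(S)\ge1$ whenever $|S|\ge3$.

\begin{theorem}[Sharp connectedness of ufg sets]\label{thm:main}
Let $m\ge3$.
\begin{enumerate}
\item[(a)] Every ufg set of size $m$ has at least $\rho(m)$ ufg subsets of size $m-1$.
\item[(b)] If $N\ge2\lceil\sqrt m\,\rceil$, then some ufg set of size $m$ has exactly $\rho(m)$ ufg subsets of size $m-1$.
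\end{enumerate}
\end{theorem}

Connectedness yields a chain of ufg sets from $S$ down to some two-element set, but gives no control over which members survive. Theorem~\ref{thm:main} allows us to prescribe them.

\begin{corollary}\label{cor:chain}
Let $S$ be a ufg set and let $T\subseteq S$ have size $t\ge2$. There are ufg sets
\[
S_0\subset S_1\subset\dots\subset S_n=S\qquad(n\ge0)
\]
with $T\subseteq S_0$ and $|S_{i+1}|=|S_i|+1$, such that $S_0=T$ if $t=2$, and $|S_0|\le t^2$ if $t\ge3$. For every $t\ge3$ and $N\ge 2t$, the bound $t^2$ is best possible, even if $T$ is required to be a ufg set.
\end{corollary}

The theorem also determines, up to a constant factor depending on $t$, the best bound of the form $c\,m^{\alpha}$ for deleting $t$ members.

\begin{corollary}\label{cor:levels}
Let $1\le t\le m-2$. Every ufg set of size $m$ has at least
\[
\frac1{t!}\prod_{i=0}^{t-1}\rho(m-i)\;\ge\;\frac{(m-t+1)^{t/2}}{t!}
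\]
ufg subsets of size $m-t$. If $m=k^2$ with $k\ge t+2$ and $N\ge2k$, then some ufg set of size $m$ has at most $(2t)^t\,m^{t/2}$ such subsets.
\end{corollary}

These results bear on the enumeration of the ufg sets of a numbered sample in two ways.
\begin{enumerate}
\item Every ufg set can be reached from its two lowest-numbered members by adding only higher-numbered orders. The enumeration therefore splits into independent searches, one for each starting pair, and no ufg set is found in two of them.
\item If the sets are generated by increasing size, a candidate of size $m\ge3$ with fewer than $\rho(m)$ ufg subsets of size $m-1$ can be rejected without looking for a witness.
\end{enumerate}

\subsection{Preparatory definitions and lemmas}

\subsubsection*{The lower bound}

In Lemmas~\ref{lem:hull}--\ref{lem:four}, $S$ is a ufg set of size $m\ge3$. We write $I$ for the intersection of all members of $S$, and $I_p$ for the intersection of the members of $S\setminus\{p\}$. Both are orders, and $I_p\setminus I$ is the set of private gaps of $p$.

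Fix a witness $q$ of $S$ that is minimal under inclusion. Let
\[
C=\{(a_1,b_1),\dots,(a_k,b_k)\},\qquad k=|C|\ge0,
\]
be the set of covering pairs of $q$ that are not in $I$. Different pairs of $C$ may share items. By (F1), $q=\thull(I\cup C)$. For $i,j\in\{1,\dots,k\}$ we write
\[
i\preceq j\quad:\Longleftrightarrow\quad i=j\ \text{ or }\ (b_i,a_j)\in q .
\]
This relation is transitive. If $i\preceq j$, then $(a_i,a_j)\in q$, and $(a_i,b_j)$ is a strict pair of $q$.

The first lemma describes certain enlargements of $q$.

\begin{lemma}\label{lem:hull}
Let $J\supseteq I$ be an order such that
\begin{equation}\label{eq:star}
(b_i,a_j)\in J\ \Longrightarrow\ (b_i,a_j)\in q\qquad\text{for all }i,j .
\end{equation}
Then
\begin{equation}\label{eq:hull}
\thull(q\cup J)=J\cup\{(x,y)\mid (x,a_i)\in J\text{ and }(b_j,y)\in J\text{ for some }i\preceq j\}.
\end{equation}
Moreover, $\thull(q\cup J)$ is an order, and \eqref{eq:star} holds with $\thull(q\cup J)$ in place of $J$.
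\end{lemma}

\begin{proof}
The inclusion $\supseteq$ in \eqref{eq:hull} holds because $(a_i,b_j)\in q$ for $i\preceq j$. For the other inclusion, note that $\thull(q\cup J)=\thull(C\cup J)$, and take a walk from $x$ to $y$ in $C\cup J$. If it has no step in $C$, then $(x,y)\in J$. Otherwise let $i_1,\dots,i_n$ be the indices of its successive steps in $C$. As $J$ is reflexive and transitive, it contains $(x,a_{i_1})$, $(b_{i_n},y)$ and all pairs $(b_{i_s},a_{i_{s+1}})$. By \eqref{eq:star} we have $i_1\preceq\dots\preceq i_n$. This proves \eqref{eq:hull}.

If the hull were not antisymmetric, there would be a walk in $C\cup J$ from some $x$ back to $x$ through another item. It has a step in $C$, since $J$ is antisymmetric. The argument above gives $i\preceq j$ with $(x,a_i),(b_j,x)\in J$. Then $(b_j,a_i)$ lies in $J$, and hence in $q$. This is impossible, because $(a_i,b_j)$ is a strict pair of $q$.

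Finally, let $(b_s,a_t)$ lie in the hull but not in $J$. Then $(b_s,a_i),(b_j,a_t)\in J$ for some $i\preceq j$. Both pairs lie in $q$ by \eqref{eq:star}, and so does $(a_i,b_j)$. Thus $(b_s,a_t)\in q$.
\end{proof}

We split $S$ into two classes and find removable members in each.

\begin{definition}[Tied and free members]
A member $p\in S$ is \textbf{tied} if it has a private pair in $q$, or if it has a private gap outside $q$ of the form $(b_i,a_j)$. Otherwise $p$ is \textbf{free}.
\end{definition}

The next lemma is our version of the shrinking step from the corrigendum to \citet{note} and from \citet{ijar}.

\begin{lemma}\label{lem:cover}
There are distinct removable members $p_1,\dots,p_k$ of $S$ such that $(a_i,b_i)$ is a private pair of $p_i$. In particular, they are tied.
\end{lemma}

\begin{proof}
By (F2), $q'=q\setminus\{(a_i,b_i)\}$ is an order. It contains $I$, so it lies in $\gamma(S)$. By the minimality of $q$, it is not a witness. Hence some $p_i\in S$ has no private pair in $q'$ and has all its private gaps in $q'$. In other words, $q'\in\gamma(S\setminus\{p_i\})$.

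Since $q$ is a witness and contains all private gaps of $p_i$, it contains a private pair of $p_i$. The only possibility is $(a_i,b_i)$. So $(a_i,b_i)$ is the unique private pair of $p_i$ in $q$, and $p_1,\dots,p_k$ are distinct.

Every $p\ne p_i$ has a private pair in $q$ or a private gap outside $q$. Such a private pair differs from $(a_i,b_i)$ and so lies in $q'$, and such a private gap is outside $q'$. Therefore $q'$ is a witness of $S\setminus\{p_i\}$.
\end{proof}

\begin{lemma}\label{lem:tied}
Every tied member $p$ can be given a label $(i,j)\in\{1,\dots,k\}^2$ such that either
\begin{enumerate}
\item[(i)] $i\preceq j$ and $(a_i,b_j)$ is a private pair of $p$, or
\item[(ii)] $i\not\preceq j$ and $(b_i,a_j)$ is a private gap of $p$.
\end{enumerate}
Different members receive different labels, so there are at most $k^2$ tied members.
\end{lemma}

\begin{proof}
Suppose first that $p$ has a private pair $(x,y)\in q$. This pair is not in $I$. Lemma~\ref{lem:hull} with $J=I$ gives $i\preceq j$ with $(x,a_i),(b_j,y)\in I$. The pair $(a_i,b_j)$ lies in $q$, and hence in some member of $S$. Any member that contains it also contains $(x,y)$ and so equals $p$. Thus (i) holds.

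Otherwise $p$ is none of $p_1,\dots,p_k$, and $p$ has a private gap $(b_i,a_j)\notin q$. This pair lies in $p_i$. As $p_i$ also contains $(a_i,b_i)$, antisymmetry gives $i\ne j$. Thus $i\not\preceq j$, and (ii) holds.

A label determines which of (i) and (ii) applies, and therefore it determines $p$.
\end{proof}

The witnesses in Lemma~\ref{lem:cover} are smaller than $q$. To remove a free member $p$, we use the larger relation
\[
q_p=\thull(q\cup I_p).
\]
Call a free member $p$ \textbf{minimal} if no free member $p'$ satisfies $q_{p'}\subsetneq q_p$. Let $\ell$ be the number of minimal free members.

\begin{lemma}\label{lem:free}
Every minimal free member is removable, and there are at most $(k+1)\ell$ free members.
\end{lemma}

\begin{proof}
Let $p$ be free. Since $I\subseteq q$, the set $I_p\setminus q$ consists of the private gaps of $p$ outside $q$. It is nonempty, because $q$ is a witness and contains no private pair of $p$. It contains no pair $(b_i,a_j)$, so Lemma~\ref{lem:hull} applies with $J=I_p$. In particular, $q_p$ is an order.

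\medskip
\emph{Step 1: $q_p\in\gamma(S\setminus\{p\})$.}
We have $I_p\subseteq q_p$. Let $(x,y)\in q_p\setminus I_p$, and use \eqref{eq:hull} to choose $i\preceq j$ with $(x,a_i),(b_j,y)\in I_p$. The pair $(a_i,b_j)\in q$ is not a private pair of $p$, so it lies in some $p'\in S\setminus\{p\}$. Since $I_p\subseteq p'$, we get $(x,y)\in p'$.

\medskip
\emph{Step 2: different free members have different orders $q_p$.}
By (F1), $q_p$ has a covering pair outside $q$. By (F3), this pair lies in $I_p\setminus q$, so it is a private gap of $p$. If $p'$ is free and $q_{p'}=q_p$, then the same pair is a private gap of $p'$, and so $p'=p$.

\medskip
\emph{Step 3: if $p$ is minimal, then $q_p$ is a witness of $S\setminus\{p\}$.}
Let $p'\in S\setminus\{p\}$. If $p'$ has a private pair in $q$, then this pair lies in $q_p$. If $p'$ has a private gap $(b_i,a_j)\notin q$, then this gap is outside $q_p$ by the last assertion of Lemma~\ref{lem:hull}. In the remaining case $p'$ is free. If $q_p$ contained all private gaps of $p'$, it would contain $q\cup I_{p'}$ and hence $q_{p'}$. By Step~2 this contradicts the minimality of $p$. So $p'$ has a private gap outside $q_p$. Together with Step~1, this proves the claim.

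\medskip
\emph{Step 4: for each free $p'$, at most $k$ free members $p\ne p'$ satisfy $q_{p'}\subseteq q_p$.}
Fix a private gap $(x,y)\notin q$ of $p'$. For $i=1,\dots,k$ put
\[
e_i=\begin{cases}(x,a_i)&\text{if }(x,a_i)\notin q,\\ (b_i,y)&\text{if }(x,a_i)\in q.\end{cases}
\]
No $e_i$ lies in $q$. In the second case this is because $(x,a_i),(a_i,b_i),(b_i,y)\in q$ would give $(x,y)\in q$.

Let $p\ne p'$ be free with $q_{p'}\subseteq q_p$. Then $(x,y)\in q_p$, while $(x,y)\notin I_p$ because $I_p\subseteq p'$. By \eqref{eq:hull} there are $i\preceq j$ with $(x,a_i),(b_j,y)\in I_p$. If $(x,a_i)\notin q$, then $e_i\in I_p$. If $(x,a_i)\in q$, then also $(x,a_j)\in q$, and so $e_j=(b_j,y)\in I_p$. Either way, one of $e_1,\dots,e_k$ lies in $I_p\setminus q$ and is a private gap of $p$. These $k$ pairs do not depend on $p$, and each is a private gap of at most one member. This proves the claim.

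\medskip
For every free $p$ there is a minimal free $p'$ with $q_{p'}\subseteq q_p$. By Step~4, each minimal $p'$ accounts for at most $k+1$ free members, itself included.
\end{proof}

Two further lemmas deal with the sizes $m=3$ and $m=4$.

\begin{lemma}\label{lem:pairs}
Every two-element subset $\{p,p'\}$ of $S$ is a ufg set.
\end{lemma}

\begin{proof}
It suffices to find an order in $\gamma(\{p,p'\})$ other than $p$ and $p'$. If neither order contains the other, take $p\cap p'$. Now let $p\subsetneq p'$. In $S$, the order $p$ has no private pair and $p'$ has no private gap. So $p$ has a private gap $e$ and $p'$ has a private pair $f$. Both lie in $p'\setminus p$. They differ, since a third member of $S$ contains $e$ but not $f$. By (F1) and (F2), we can delete from $p'$ a covering pair that is not in $p$. The result is an order strictly between $p$ and $p'$.
\end{proof}

\begin{lemma}\label{lem:four}
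If $m=4$, then $r(S)\ge3$.
\end{lemma}

\begin{proof}
Assume that $r(S)\le2$. Lemmas~\ref{lem:cover}--\ref{lem:free} give $k+\ell\le2$ and $4\le k^2+(k+1)\ell$, which forces $k=2$ and $\ell=0$. So all four members are tied and all four labels occur. The labels $(1,1)$ and $(2,2)$ belong to the removable members $p_1$ and $p_2$. Let $p_3$ and $p_4$ carry the labels $(1,2)$ and $(2,1)$.

If $1\preceq2$, then $2\not\preceq1$ by the antisymmetry of $q$. Then $p_3$ contains both its private pair $(a_1,b_2)$ and the private gap $(b_2,a_1)$ of $p_4$, which is impossible. So $1\not\preceq2$, and symmetrically $2\not\preceq1$. Write $(a,b,c,d)=(a_1,b_1,a_2,b_2)$. Then $(b,c)$ is a private gap of $p_3$ and $(d,a)$ is a private gap of $p_4$. Hence
\[
d<a<b<c\ \text{ in }p_1,\qquad b<c<d<a\ \text{ in }p_2 .
\]

Let $T=\{p_1,p_2,p_4\}$ and $J=p_1\cap p_2\cap p_4$. The only strict pair of $J$ on $Y=\{a,b,c,d\}$ is $(b,c)$. We construct a witness of $T$ of the form $q'=\thull(J\cup R)$ with $R\subseteq Y\times Y$. As $J$ is transitive, the strict pairs of $q'$ on $Y$ are those generated by $R\cup\{(b,c)\}$. In each of the following cases, $q'$ therefore omits the private gap $(d,a)$ of $p_4$.

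\medskip
\textbf{Case i):} $(d,c)\in p_4$. Take $R=\{(a,b)\}$. Then $J\subseteq q'\subseteq p_1$, so $q'\in\gamma(T)$. It contains the private pair $(a,b)$ of $p_1$. It omits $(d,c)$, which is a private gap of $p_2$ in $T$.

\medskip
\textbf{Case ii):} $(b,a)\in p_4$. Take $R=\{(c,d)\}$. Then $J\subseteq q'\subseteq p_2$, so $q'\in\gamma(T)$. It contains the private pair $(c,d)$ of $p_2$. It omits $(b,a)$, which is a private gap of $p_1$ in $T$.

\medskip
\textbf{Case iii):} $(d,c),(b,a)\notin p_4$. These are then private pairs in $T$ of $p_1$ and $p_2$, respectively. Take $R=\{(d,c),(b,a)\}$. No pair of $J$ leads from $\{a,c\}$ to $\{b,d\}$, so a walk in $J\cup R$ has at most one step in $R$. Hence $q'\subseteq p_1\cup p_2$. A closed walk has no step in $R$, since it can be traversed twice. Thus $q'$ is antisymmetric and lies in $\gamma(T)$.

\medskip
In every case $T$ has a witness. So $p_3$ is a third removable member, a contradiction.
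\end{proof}

\subsubsection*{The extremal examples}

We now drop the standing notation of the lower bound. In both constructions, items that are not mentioned are incomparable to all others.

Let $k\ge3$, and let $a_1,\dots,a_k,b_1,\dots,b_k$ be distinct items. Choose any set $F$ with
\[
\{(1,j),(j,1)\mid 2\le j\le k\}\subseteq F\subseteq\{(i,j)\in\{1,\dots,k\}^2\mid i\ne j\}.
\]
The set $S_F$ consists of the \textbf{diagonal} members $p_{ii}$ for $1\le i\le k$ and the \textbf{off-diagonal} members $p_{ij}$ for $(i,j)\in F$. They are the reflexive relations whose strict pairs are given by Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
Type & Pair & Condition & Members $p_{ij}$ that contain the pair\\
\midrule
1 & $(a_s,b_s)$ & & only $p_{ss}$\\
2 & $(b_s,a_t)$ & $(s,t)\in F$ & all except $p_{st}$\\
3 & $(b_s,a_t)$ & $(s,t)\notin F$, including $s=t$ & those with $i\ne s$ and $j\ne t$\\
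4 & $(b_s,b_t)$ & $s\ne t$ & those with $i=t$\\
5 & $(a_s,a_t)$ & $s\ne t$ & those with $j=s$\\
6 & $(a_s,b_t)$ & $s\ne t$ & none\\
\bottomrule
\end{tabular}
\caption{The members of $S_F$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:example}
$S_F$ is a ufg set of size $k+|F|$, and none of its off-diagonal members is removable.
\end{lemma}

\begin{proof}
To see that $p_{ij}$ is an order, start from the order with the three levels
\[
\{b_s\mid s\ne i\}\;<\;\{b_i,a_j\}\;<\;\{a_t\mid t\ne j\}.
\]
Items on the same level are incomparable, except that we put $a_i<b_i$ if $i=j$. From this order delete the pairs $(b_i,a_t)$ with $t\ne j$ and $(i,t)\notin F$, and the pairs $(b_s,a_j)$ with $s\ne i$ and $(s,j)\notin F$. The result is $p_{ij}$. All deleted pairs are covering pairs, so $p_{ij}$ is an order by (F2). Its pairs of types 4 and 5 determine $i$ and $j$, so the members are distinct.

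The intersection of all members is $\Delta$. Hence $\Delta\cup\{(a_s,b_s)\mid 1\le s\le k\}$ lies in $\gamma(S_F)$. It contains the private pair $(a_s,b_s)$ of each $p_{ss}$ and omits the private gap $(b_s,a_t)$ of each off-diagonal $p_{st}$. So $S_F$ is a ufg set.

Now let $(u,v)\in F$ and $T=S_F\setminus\{p_{uv}\}$. We examine the private gaps and pairs of the diagonal members in $T$.

A private gap of a diagonal member lies in exactly $k-1\ge2$ diagonal members. By the table, it has the form $(b_s,a_s)$. But this pair is missing from at least two off-diagonal members of $S_F$, one with first index $s$ and one with second index $s$. One of them lies in $T$. So no diagonal member has a private gap in $T$.

A private pair of $p_{ii}$ lies in exactly one diagonal member. So it is of type 1, 4 or 5, or of type 3 with $s\ne t$. Type 1 gives $(a_i,b_i)$. For the other types we note the following.
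\begin{itemize}
\item A pair $(b_s,a_t)$ of type 3 with $s\ne t$ has $s,t\ne1$. It lies in both $p_{1s}$ and $p_{t1}$, so it is not a private pair of $p_{ii}$ in $T$.
\item A pair $(b_s,b_i)$ lies in $p_{i1}$ if $i\ne1$, and in both $p_{12}$ and $p_{13}$ if $i=1$. It can be a private pair of $p_{ii}$ in $T$ only if $(u,v)=(i,1)$.
\item A pair $(a_i,a_t)$ lies in $p_{1i}$ if $i\ne1$, and in both $p_{21}$ and $p_{31}$ if $i=1$. It can be a private pair of $p_{ii}$ in $T$ only if $(u,v)=(1,i)$.
\end{itemize}
Thus, with at most one exceptional index $i$, the only private pair of $p_{ss}$ in $T$ is $(a_s,b_s)$.

Suppose that $T$ has a witness $q'$. It contains no pair of type 6, and it contains $(a_s,b_s)$ for every non-exceptional $s$. For an exceptional index $i$, a strict pair $(b_s,b_i)\in q'$ would give $(a_s,b_i)\in q'$, and a strict pair $(a_i,a_t)\in q'$ would give $(a_i,b_t)\in q'$. Both are of type 6. So $q'$ must contain $(a_i,b_i)$ as well.

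Finally, $(b_u,a_v)$ lies in every member of $T$, and hence in $q'$. From $(a_u,b_u),(b_u,a_v),(a_v,b_v)\in q'$ we obtain $(a_u,b_v)\in q'$. This pair is of type 6, a contradiction.
\end{proof}

The second construction is simpler and uses fewer items.

\begin{lemma}\label{lem:single}
Let $m\ge3$ and $\binom{n-1}2<m\le\binom n2$, where $n\le N$. There is a ufg set $S$ of size $m$ with $r(S)\le\max\{3,n-1\}$.
\end{lemma}

\begin{proof}
Take a chain of $n-1$ items, and place one more item above exactly the lowest $m-\binom{n-1}2$ of them. This order $w$ has $m$ strict pairs and $n-1$ covering pairs. Let $S$ consist of the orders $\Delta\cup\{e\}$, where $e$ runs over the strict pairs of $w$. Then $w$ is a witness of $S$. For $m=3$ the bound is trivial. For $m\ge4$, no member has a private gap after $\Delta\cup\{e\}$ is deleted, so the only possible witness of the remaining set is $w\setminus\{e\}$. This relation is transitive only if $e$ is a covering pair of $w$.
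\end{proof}

\subsection{Proof of the main theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $S$ be a ufg set of size $m$, and define $k$ and $\ell$ from a minimal witness as above. Lemma~\ref{lem:cover} gives $k$ removable tied members, and Lemma~\ref{lem:free} gives $\ell$ removable free members. So $r(S)\ge k+\ell$. Counting all members with Lemmas~\ref{lem:tied} and~\ref{lem:free}, we find
\[
m\;\le\;k^2+(k+1)\ell\;\le\;(k+\ell)^2\;\le\;r(S)^2 .
\]
Thus $r(S)\ge\lceil\sqrt m\,\rceil$, which equals $\rho(m)$ for $m\ge5$. For $m=3$ and $m=4$, Lemmas~\ref{lem:pairs} and~\ref{lem:four} give $r(S)\ge3$.

\medskip
(b) By (a), it suffices to find a ufg set $S$ of size $m$ with $r(S)\le\rho(m)$. For $3\le m\le6$, Lemma~\ref{lem:single} provides one with $n\le4\le N$.

Let $m\ge7$ and $k=\lceil\sqrt m\,\rceil$. Then $3k-2\le m\le k^2$. For $k=3$ this is clear, and for $k\ge4$ we have $m\ge(k-1)^2+1\ge3k-2$. As $|F|$ can be any number from $2k-2$ to $k^2-k$, we may choose $|F|=m-k$. By Lemma~\ref{lem:example}, $S_F$ is a ufg set of size $m$ on $2k$ items with $r(S_F)\le k=\rho(m)$.
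\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
Let $R\supseteq T$ be a ufg set, with $|R|\ge3$ if $t=2$ and with $|R|>t^2$ if $t\ge3$. By Theorem~\ref{thm:main}, $r(R)>t$, so $R$ has a removable member outside $T$. Starting from $S$ and deleting such members one at a time produces the chain.

For sharpness, take $S=S_F$ with $k=t$ and with $F$ containing all $(i,j)$, $i\ne j$. Then $|S|=t^2$. Let $T$ be the set of diagonal members. In $T$, the pair $(b_s,a_s)$ is a private gap of $p_{ss}$. So the intersection of $T$ is a witness, and $T$ is a ufg set. By Lemma~\ref{lem:example}, no member of $S\setminus T$ is removable from $S$. This forces $S_0=S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
By Theorem~\ref{thm:main}, there are at least $\prod_{i=0}^{t-1}\rho(m-i)$ sequences of $t$ deletions that pass only through ufg sets. Each subset of size $m-t$ results from at most $t!$ of them. This proves the lower bound.

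For the upper bound, take $S_F$ with $F$ containing all $(i,j)$, $i\ne j$. Let $Z\subseteq S_F$ have size $t$, and suppose that $T=S_F\setminus Z$ has a witness $q'$. Every pair of type 3, 4 or 5 lies in at least $k\ge t+2$ members of $S_F$ and is missing from at least $k$ members. It is therefore neither a private pair nor a private gap in $T$. Pairs of type 2 lie in all diagonal members, and at least two of these are in $T$. Pairs of types 1 and 6 are missing from at least two members of $T$. Hence each $p_{ii}\in T$ has no private gap, and its only private pair is $(a_i,b_i)$. This pair must lie in $q'$.

If an off-diagonal $p_{uv}$ lies in $Z$, then $(b_u,a_v)\in q'$. Since $(a_u,b_v)\notin q'$, one of $p_{uu}$ and $p_{vv}$ lies in $Z$. So $Z$ consists of $d\ge1$ diagonal members and $t-d$ of the at most $2tk$ off-diagonal members that share an index with one of them. The number of such sets $Z$ is at most
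\[
\sum_{d=1}^t k^d(2tk)^{t-d}\;\le\;(2tk)^t\;=\;(2t)^t\,m^{t/2}.\qedhere
\]
\end{proof}

\begin{remark}
The bound $\lceil\sqrt m\,\rceil$ is constructive. The minimality of $q$ is used only in Lemma~\ref{lem:cover}, and only for the deletion of a single covering pair. Starting from any witness, one can therefore delete covering pairs one at a time as long as a witness remains, and then compute and compare the orders $q_p$. This yields at least $\lceil\sqrt m\,\rceil$ removable members, each with a witness of the remaining set, in time polynomial in $m$ and $N$.
\end{remark}

\begin{remark}
Part (a) of Theorem~\ref{thm:main} holds for every $N$, while part (b) uses $2\lceil\sqrt m\,\rceil$ items. On smaller ground sets we have not determined the exact minimum of $r(S)$. For all $3\le m\le\binom N2$, part (a) and Lemma~\ref{lem:single} place it between $\rho(m)$ and $\lceil\sqrt{2m}\,\rceil$.
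\end{remark}

\end{document}
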